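# The Price of Tempering: Lower Bounds for Fractional Posteriors over All Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional posteriors, which raise the likelihood to a power $\alpha<1$, converge under a prior mass condition alone. In the available upper bounds, tempering costs only a constant factor in the sample size.

This work shows that it can cost a power of the sample size. We consider any compact, convex and symmetric parameter set, in a Gaussian or a bounded density model. If one prior has to serve the sample sizes $n$ and $2n$, then, whatever this prior is, the fractional posterior learns the norm of the parameter no faster than the whole parameter can be estimated. This bound is attained. For the squared norm on a Sobolev ball of smoothness $s<1/2$, the best rate over all priors that do not depend on $n$ is $n^{-2s/(2s+1)}$ for every $\alpha<1$. At $\alpha=1$, an explicit prior attains the minimax rate $n^{-1/2}+n^{-4s/(4s+1)}$. We also determine the exact rate for priors tuned to a range of sample sizes. In binary regression with a random design, a polynomial loss remains even when the prior depends arbitrarily on $n$.

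## 1 Introduction and Motivation

### 1.1 Fractional Posteriors and PAC-Bayes Bounds

Tempering the likelihood is now a standard device in Bayesian theory. The ordinary posterior is usually analyzed through a prior mass condition and a testing condition (Ghosal et al., 2000), and the fractional posterior needs only the first. This observation goes back to Barron and Cover (1991), Walker and Hjort (2001) and Zhang (2006). It was developed by Bhattacharya et al. (2019) and Alquier and Ridgway (2020).

Khribch and Alquier (2024) sharpened these results with mutual information bounds and the localized priors of Catoni (2007). In their rates, as in those of L'Huillier et al. (2023), tempering replaces $n$ by an effective sample size $n\alpha$. Their bounds degenerate at $\alpha=1$.

These results suggest that tempering weakens the assumptions and costs only a constant. This leads to a basic question: given an estimation problem, is there always a prior whose fractional posterior attains the minimax rate?

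### 1.2 Functionals and Posterior Lower Bounds

Some functionals can be estimated much faster than the parameter itself. For the squared norm of a signal of smoothness $s$, the minimax rate is
$$
r_n^*=n^{-1/2}+n^{-4s/(4s+1)},
$$
see Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991).

Lower bounds for posteriors usually concern a given prior or family of priors, as in Castillo (2008). For the squared norm, Ritov et al. (2014) and Castillo and Rousseau (2015) exhibit the bias caused by usual priors. Such results leave open that a better prior would succeed.

Hoffmann et al. (2015) prove a bound valid for all priors, on how small the posterior mass outside a ball can be. Our change of measure is in the same spirit, but their bound does not exclude minimax rates. We know of no earlier result in which tempering itself changes the best attainable rate.

### 1.3 Our Contributions

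We answer the question in the negative and compute the price of tempering.

Theorem 1 is the general result. For a fractional posterior whose prior is shared by the sample sizes $n$ and $2n$, learning the single number $\|\theta\|$ is as hard as learning $\theta$, up to constants.

Theorem 2 gives the exact rates for $\|\theta\|^2$ on a Sobolev ball. Each line below is a lower bound over all priors of the stated kind, matched by an explicit prior.

| Temperature | Prior | Best rate |
|---|---|---|
| $\alpha=1$ | independent of $n$ | $r_n^*$ |
| $\alpha<1$ | independent of $n$ | $r_n^*+n^{-2s/(2s+1)}$ |
| $\alpha<1$ | shared by the sizes $n,\dots,n+m$, with $m\le n$ | $r_n^*+(m/n^2)^{2s/(2s+1)}$ |

For instance, at $s=1/4$, moving from $\alpha=1$ to any fixed $\alpha<1$ changes the best rate of a fixed prior from $n^{-1/2}$ to $n^{-1/3}$.

The last line shows that, in the Gaussian model, a prior tuned to the exact sample size can undo the damage. Theorem 3 shows that this repair is not available in general. In binary regression, no sequence of priors attains the minimax rate at $\alpha<1$, whereas some sequence does at $\alpha=1$.

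Section 2 sets the notation, Section 3 states the general results, and Section 4 treats the examples. The proofs are in Section 5, and Section 6 discusses the scope of the results.

## 2 Notations and Preliminaries

Let $\mathcal T$ be a Borel subset of a separable Hilbert space, with $0\in\mathcal T$. For $\theta\in\mathcal T$, the distribution $P_\theta$ has a positive density $L_\theta$ with respect to $P_0$, jointly measurable in the parameter and the observation. We observe $X_1,X_2,\dots$ i.i.d. from $P_{\theta_0}$, where $\theta_0$ lies in a set $\Theta\subset\mathcal T$.

A prior is any probability measure $\pi$ on $\mathcal T$. It need not be supported by $\Theta$. The fractional posterior after $N$ observations is
$$
\pi_{N,\alpha}(\mathrm d\theta)\propto\prod_{i=1}^N L_\theta(X_i)^\alpha\,\pi(\mathrm d\theta).
$$
Its risk for a functional $\Psi$, and the minimax risk for the whole parameter, are
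$$
\mathcal R_{N,\alpha}(\pi;\Psi)=\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\mathbb E_{\theta\sim\pi_{N,\alpha}}|\Psi(\theta)-\Psi(\theta_0)|,
\qquad
\mathcal M_n=\inf_{\hat\theta}\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\|\hat\theta-\theta_0\|,
$$
where $\hat\theta$ uses $n$ observations.

We write $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, so that $H^2\le KL\le\chi^2$. The Rényi divergence is denoted by $\mathcal D_\alpha$. The constants $c$ and $C$ may change from line to line.

## 3 Main Results

The first assumption is a form of the divergence equivalence used by Khribch and Alquier (2024). The second is geometric.

**Assumption 1.** There is a $K\ge1$ such that, for all $\theta,\theta'\in\mathcal T$ of norm at most $1$,
$$
\mathbb E_0[L_\theta L_{\theta'}]\le e^{\langle\theta,\theta'\rangle},\qquad
H^2(P_\theta,P_{\theta'})\ge\frac{\|\theta-\theta'\|^2}{K},\qquad
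\chi^2(P_\theta\|P_{\theta'})\le K\|\theta-\theta'\|^2 .
$$

**Assumption 2.** The set $\Theta\neq\{0\}$ is compact, convex, symmetric about $0$, and contained in the unit ball.

**Theorem 1.** *Let $\alpha\in(0,1)$. Under Assumptions 1 and 2, there are $c,C>0$, depending only on $\alpha$ and $K$, such that the following holds for every $n\ge1$.*

*(i) For every prior $\pi$ and every measurable $\Psi$ with $\|\theta\|/K\le\Psi(\theta)\le K\|\theta\|$ on $\mathcal T$,*
$$
\max_{N\in\{n,2n\}}\ \sup_{\theta_0\in\Theta}\ \mathbb E_{\theta_0}\,\pi_{N,\alpha}\bigl(|\Psi(\theta)-\Psi(\theta_0)|>c\,\mathcal M_n\bigr)\ \ge\ \frac1{20}.
$$

*(ii) There is a prior on $\Theta$ such that*
$$
\max_{n\le N\le 2n}\ \sup_{\theta_0\in\Theta}\ \mathbb E_{\theta_0}\mathbb E_{\theta\sim\pi_{N,\alpha}}\|\theta-\theta_0\|\le C\mathcal M_n .
$$

*In particular,*
$$
\inf_\pi\ \max_{n\le N\le2n}\mathcal R_{N,\alpha}(\pi;\|\cdot\|)\ \asymp\ \mathcal M_n .
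$$

**Remark 1.** Part (i) holds in probability, so it also bounds contraction rates. Since $|a^2-b^2|\ge(a-b)^2$ for $a,b\ge0$, it gives a lower bound of order $\mathcal M_n^2$ for the functional $\Psi^2$.

There is no such price above $\alpha=1$, provided that the prior may be drawn at random. This follows from a classical invariance of Poisson processes (Ruelle, 1987).

**Proposition 1.** *Let $\alpha>1$ and let $\pi$ be a prior. Let $\theta_1,\theta_2,\dots$ be i.i.d. from $\pi$, and let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process, independent of each other and of the data. Put $\tilde\pi\propto\sum_j\Gamma_j^{-\alpha}\delta_{\theta_j}$. Then, for every $N$,*
$$
\mathbb E[\tilde\pi_{N,\alpha}\mid X_1,\dots,X_N]=\pi_{N,1}.
$$

## 4 Applications

### 4.1 Gaussian Model

Let $\mathcal T$ be $\mathbb R^d$ or $\ell_2$, and let $P_\theta=\mathcal N(\theta,I)$. Then $\mathbb E_0[L_\theta L_{\theta'}]=e^{\langle\theta,\theta'\rangle}$. At distance $x$, we have $H^2=2(1-e^{-x^2/8})$ and $\chi^2=e^{x^2}-1$. Thus Assumption 1 holds with $K=14$. We write $Q(\theta)=\|\theta\|^2$.

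#### Gaussian Mean Estimation

We first define a family of priors on $\mathbb R^k$, for $k\ge2$. Given $a>0$ and an integer $n\ge0$, let $\nu_{k,a,n}$ be the law of $\sqrt v\,U$. Here $U$ is uniform on the unit sphere, and $v\in[0,a]$ is independent of $U$.

For $n=0$, the variable $v$ is uniform. This is a truncation of the harmonic prior of Stein (1981). For $n\ge1$, the density of $v$ is proportional to $\exp\bigl(\frac{\alpha n}2\int_0^v\eta(u)\,\mathrm du\bigr)$, where $\eta=\eta(v)$ is the unique solution in $[0,1-\alpha]$ of
$$
v\,\eta(2-\eta)=\frac{k}{\alpha n}(1-\alpha-\eta).\tag{4.1}
$$

**Lemma 1.** *Let $\alpha\in(0,1]$, $N\ge\max(n,1)$ and $v_0=\|\theta_0\|^2\le a$. With the prior $\nu_{k,a,n}$,*
$$
\mathbb E_{\theta_0}\mathbb E_{\theta\sim\pi_{N,\alpha}}\bigl|\|\theta\|^2-v_0\bigr|\le31\sqrt{\frac{v_0}{\alpha N}+\frac{k}{(\alpha N)^2}}+\frac{2(1-\alpha)(N-n)k}{\alpha N^2}.
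$$

On the unit ball of $\mathbb R^d$, the ordinary posterior under $\nu_{d,1,0}$ therefore learns the norm as soon as $n\gg\sqrt d$. On the other hand, $\mathcal M_n\asymp\min(1,\sqrt{d/n})$. By Theorem 1, for every $n\le d$ and every prior, the fractional posterior has an error of constant order at $n$ or at $2n$. Tempering squares the number of observations required.

#### Gaussian Sequence Model

Let $\Theta=\{\theta\in\ell_2:\sum_\ell\ell^{2s}\theta_\ell^2\le1\}$, with $s>0$. Split the coordinates into consecutive blocks of sizes $k=2,4,8,\dots$. Under the prior $\pi^{(n)}$, the blocks are independent, and the block of size $k$ has law $\nu_{k,a_k,n}$ with $a_k=(k/2)^{-2s}$. Note that $\pi^{(0)}$ depends neither on $\alpha$ nor on the sample size.

**Theorem 2.** *(i) For $\alpha\in(0,1]$, $n\ge0$ and $N\ge\max(n,1)$,*
$$
\mathcal R_{N,\alpha}(\pi^{(n)};Q)\le C_s\left[(\alpha N)^{-\frac12}+(\alpha N)^{-\frac{4s}{4s+1}}+\Bigl(\frac{(1-\alpha)(N-n)}{\alpha N^2}\Bigr)^{\frac{2s}{2s+1}}\right].
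$$

*(ii) For $\alpha\in(0,1)$, $n\ge1$, $0\le m\le n$ and every prior $\pi$ on $\ell_2$,*
$$
\max_{N\in\{n,n+m\}}\mathcal R_{N,\alpha}(\pi;Q)\ge c_{\alpha,s}\left[r_n^*+\Bigl(\frac m{n^2}\Bigr)^{\frac{2s}{2s+1}}\right].
$$
*This also holds for a random prior independent of the data, when the risk at each $\theta_0$ is averaged over the prior.*

We apply (i) to $\pi^{(0)}$, then (ii) with $m=n$, and finally Proposition 1.

**Corollary 1.** *Let $s<1/2$, and consider priors that do not depend on the sample size.*

1. *For every $\alpha\in(0,1)$, the best rate for $Q$ is $n^{-2s/(2s+1)}$, and $\pi^{(0)}$ attains it.*
2. *For $\alpha=1$, the same prior attains the minimax rate $r_n^*$.*
3. *If random priors are allowed, the minimax rate is attainable if and only if $\alpha\ge1$.*

**Remark 2.** The failure occurs at almost all sample sizes. Suppose that a fixed prior has risk $o(n^{-2s/(2s+1)})$ along a set of integers. By (ii), any two elements $n<n+m\le2n$ of this set satisfy $m=o(n)$. The set therefore has density zero.

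### 4.2 Density Estimation

Let $P_0$ be uniform on $[0,1]^d$, let $B\ge2$, and put
$$
L_\theta=1+\theta,\qquad\mathcal T=\{\theta\in L^2(P_0):\mathbb E_0[\theta]=0,\ 1/B\le1+\theta\le B\}.
$$
Then $\mathbb E_0[L_\theta L_{\theta'}]=1+\langle\theta,\theta'\rangle$, and Assumption 1 holds with $K=4B$. On the Hölder ball $\Theta=\{\theta\in\mathcal T:\|\theta\|_{C^s}\le1/2\}$, it is classical that $\mathcal M_n\asymp n^{-s/(2s+d)}$.

For $f=1+\theta$, we have $\int f^2=1+\|\theta\|^2$ and $\|\theta\|^2/K\le\int f\log f\le\|\theta\|^2$. Remark 1 gives the following.

**Corollary 2.** *Let $\alpha\in(0,1)$. For no fixed prior on $\mathcal T$ does the fractional posterior of $\int f^2$, or of $\int f\log f$, contract uniformly over $\Theta$ at a rate $o(n^{-2s/(2s+d)})$.*

Both functionals can be estimated at the rate $n^{-1/2}$ when $s>d/4$ (Laurent, 1996). A fractional posterior needs $s\ge d/2$.

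### 4.3 Binary Regression

We now allow the prior to depend arbitrarily on $n$. The observations are $X_i=(Z_i,Y_i)$, with $Z_i$ uniform on $[0,1]$, $Y_i\in\{-1,1\}$ and $\mathbb E[Y_i\mid Z_i]=f(Z_i)$. Thus $L_f(z,y)=1+yf(z)$. We take
$$
\mathcal T=\{f:|f|\le1/2\},\qquad\Theta=\{f\in\mathcal T:|f(z)-f(z')|\le|z-z'|^s\text{ for all }z,z'\}.
$$
The functional is the strength of the signal in each half of the population,
$$
\Psi(f)=(Q_1(f),Q_2(f))=\Bigl(\int_0^{1/2}f^2,\ \int_{1/2}^1f^2\Bigr),
$$
and errors are measured in the maximum norm.

**Theorem 3.** *Let $0<s<1/4$ and $\alpha\in(0,1)$. For every $n\ge1$,*
$$
\inf_\pi\mathcal R_{n,\alpha}(\pi;\Psi)\ge c_{\alpha,s}\,n^{-\frac{3s}{2s+1}},
\qquad\text{whereas}\qquad
\inf_\pi\mathcal R_{n,1}(\pi;\Psi)\le C_s\,n^{-\frac{4s}{4s+1}}.
$$

The first rate is polynomially slower than the second for every $s<1/4$. Its exponent is that of Theorem 2 at $m=\sqrt n$. The reason is that the number of design points in each half fluctuates by $\sqrt n$, and the prior cannot know this fluctuation.

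## 5 Posterior Odds, Localized Priors and Proofs

All the lower bounds follow one plan. Under $P_0$, the posterior odds of "away from $0$" against "near $0$" decrease as data are added. We then exhibit alternatives that are too diffuse to reverse this decrease.

### 5.1 Posterior Odds

Fix $\alpha\in(0,1)$, and put
$$
\kappa=\frac{\alpha(1-\alpha)}{4K},\qquad\gamma^2=\frac{1-\alpha}{2K^2}.
$$
The weighted arithmetic-geometric mean inequality gives $\alpha x+1-\alpha-x^\alpha\ge\min(\alpha,1-\alpha)(\sqrt x-1)^2$ for $x\ge0$. Thus, for parameters in the unit ball,
$$
\mathbb E_{\theta_0}[(L_\theta/L_{\theta_0})^\alpha]\le1-\alpha(1-\alpha)H^2(P_\theta,P_{\theta_0})\le e^{-4\kappa\|\theta-\theta_0\|^2}.\tag{5.1}
$$
By Jensen's inequality, we also have
$$
\mathbb E_0[L_\theta^{-\alpha}]\le(\mathbb E_0[L_\theta^{-1}])^\alpha\le(1+K\|\theta\|^2)^\alpha.\tag{5.2}
$$

Let $B_0$ and $B_1$ be disjoint subsets of $\mathcal T$ with positive prior mass, contained in the ball of radius $R\le1$ about $0$. Define
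$$
F_{j,N}=\log\int_{B_j}\prod_{i\le N}L_\theta(X_i)^\alpha\,\pi(\mathrm d\theta),\qquad
D_N=F_{1,N}-F_{0,N}=\log\frac{\pi_{N,\alpha}(B_1)}{\pi_{N,\alpha}(B_0)}.
$$
Under any law of the data, Markov's inequality gives
$$
\mathbb P(D_N>0)\le2\,\mathbb E\,\pi_{N,\alpha}(B_0^c),\qquad\mathbb P(D_N<0)\le2\,\mathbb E\,\pi_{N,\alpha}(B_1^c).\tag{5.3}
$$
In the proofs by contradiction below, these expectations are small. This also ensures that both sets have positive prior mass.

**Lemma 2 (drift).** *If $\|\theta\|\le\gamma\rho$ on $B_0$ and $\|\theta\|\ge\rho$ on $B_1$, then*
$$
\mathbb E_0\bigl[e^{(D_{n+m}-D_n)/2}\bigr]\le e^{-\kappa m\rho^2}.
$$

*Proof.* Let $\mu_j$ be $\pi_{n,\alpha}$ conditioned on $B_j$. Then
$$
e^{F_{j,n+m}-F_{j,n}}=\int\prod_{i=n+1}^{n+m}L_\theta(X_i)^\alpha\,\mu_j(\mathrm d\theta).
$$
For $j=1$, its expectation is at most $e^{-4\kappa m\rho^2}$, by (5.1). For $j=0$, the expectation of its inverse is at most $e^{m\alpha K\gamma^2\rho^2}=e^{2\kappa m\rho^2}$, by Jensen's inequality and (5.2). The Cauchy-Schwarz inequality concludes. ∎

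The next lemma uses the martingale method for free energies (Pastur and Shcherbina, 1991). Its bound does not depend on the prior.

**Lemma 3 (concentration).** *For $|t|\le1/2$,*
$$
\log\mathbb E_0\bigl[e^{t(D_N-\mathbb E_0D_N)}\bigr]\le4NKR^2t^2 .
$$

*Proof.* Write $F=F_{j,N}$, and let $F^{(i)}$ be the same quantity with $X_i$ omitted. Then
$$
U_i=F-F^{(i)}=\log\int L_\theta(X_i)^\alpha\,\mu^{(i)}(\mathrm d\theta),
$$
where $\mu^{(i)}$ is a probability on $B_j$ independent of $X_i$. Conditionally on the other observations, $\mathbb E_0[e^{U_i}]\le1$ and $\mathbb E_0[e^{-U_i}]\le1+KR^2$. The conditional mean of $\cosh U_i-1$ is thus at most $KR^2/2$.

Let $\mathbb E^i$ denote the expectation given $X_1,\dots,X_i$, and put $V_i=\mathbb E^i[U_i]$. The increments of the Doob martingale of $F$ are $V_i-\mathbb E^{i-1}[V_i]$. For $|t|\le1$,
$$
\log\mathbb E^{i-1}\bigl[e^{t(V_i-\mathbb E^{i-1}V_i)}\bigr]\le\mathbb E^{i-1}[e^{tV_i}-1-tV_i]\le2t^2\,\mathbb E^{i-1}[\cosh V_i-1]\le KR^2t^2,
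$$
where the last step is Jensen's inequality. Hence $\log\mathbb E_0[e^{t(F-\mathbb E_0F)}]\le NKR^2t^2$. We combine $j=0$ and $j=1$ by the Cauchy-Schwarz inequality. ∎

### 5.2 Localized Priors and Proof of Theorem 1

We use the local entropy of Le Cam (1973) and Birgé (1983); see Neykov (2023) for convex sets. Let $\mathcal E(\varepsilon)$ be the logarithm of the largest cardinality of a subset of $\Theta$ with mutual distances at least $\varepsilon$, contained in a ball of radius $4\varepsilon$ centered in $\Theta$. Shrinking such a set towards the center shows that $\mathcal E$ is nonincreasing. For $t>0$, put
$$
\varepsilon_t=\sup\{\varepsilon>0:\mathcal E(\varepsilon)\ge t\varepsilon^2\}.
$$
Then $0<\varepsilon_t\le\operatorname{diam}\Theta\le2$. Moreover, $\mathcal E(\varepsilon)\ge t\varepsilon_t^2$ for every $\varepsilon<\varepsilon_t$. It follows that $t\mapsto t\varepsilon_t^2$ is nondecreasing.

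Localized priors are normally a tool for upper bounds. Here they also produce the hard alternatives, because a measure localized at the center that maximizes its normalizing constant is sub-Gaussian.

**Lemma 4.** *Suppose that $\beta\varepsilon_\beta^2\ge6$, and let $0<r\le\varepsilon_\beta/64$. There is a probability $\lambda$ on $\Theta\cap\{\|\theta\|\le32r\}$ such that $\lambda(\|\theta\|<2r)\le1/20$ and*
$$
\int e^{\langle u,\theta\rangle}\lambda(\mathrm d\theta)\le e^{\|u\|^2/(2\beta)}\qquad\text{for every }u.
$$

*Proof.* Let $\varepsilon=8r\le\varepsilon_\beta/8$. There is an $\varepsilon$-separated set $S\subset\Theta$, of diameter at most $8\varepsilon$, with $\log|S|\ge\beta\varepsilon_\beta^2$. Put
$$
Z(x)=\sum_{v\in S}e^{-\beta\|v-x\|^2/2}.
$$
Projecting $x$ onto the convex hull of $S$ does not decrease $Z$. Thus $Z$ has a global maximizer $x^*$ in this hull. Let $\nu(v)=e^{-\beta\|v-x^*\|^2/2}/Z(x^*)$. The inequality $Z(x^*+u/\beta)\le Z(x^*)$ reads
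$$
\sum_{v\in S}\nu(v)e^{\langle u,v-x^*\rangle}\le e^{\|u\|^2/(2\beta)}.
$$

Let $\lambda$ be the law of $(v-x^*)/2$ under $\nu$. This vector belongs to $\Theta$ by convexity and symmetry, and its norm is at most $4\varepsilon=32r$. At most one $v\in S$ satisfies $\|v-x^*\|<\varepsilon/2$. Its weight is at most
$$
e^{32\beta\varepsilon^2}/|S|\le e^{-\beta\varepsilon_\beta^2/2}\le e^{-3}\le1/20 .\qquad∎
$$

We prove both parts of Theorem 1 with $\varepsilon_n$ in place of $\mathcal M_n$, and check along the way that the two are comparable.

*Proof of Theorem 1(ii).* If $n\varepsilon_n^2<\log2$, then $\mathcal E$ vanishes just above $\varepsilon_n$. By convexity, $\operatorname{diam}\Theta\le\varepsilon_n$, and any prior on $\Theta$ will do.

Otherwise, let $\varepsilon=2\varepsilon_n$, so that $n\varepsilon^2\ge1$ and $\mathcal E(\varepsilon)\le n\varepsilon^2$. Let $\pi$ be uniform on a maximal $\varepsilon$-separated subset $S$ of $\Theta$. Fix $\theta_0\in\Theta$, and write $J(\theta)=KL(P_{\theta_0}\|P_\theta)$.

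We use the localized PAC-Bayes bound of Khribch and Alquier (2024, Theorem 7, with the localized prior as competitor). It states that, if $J(\theta)\le c_0\mathcal D_\alpha(P_\theta\|P_{\theta_0})$ on $\Theta$, then
$$
\mathbb E_{\theta_0}\mathbb E_{\pi_{N,\alpha}}[J]\le\frac{2\alpha c_0}{1-\alpha}\,\mathbb E_{\pi_{-b}}[J],\qquad\pi_{-b}\propto e^{-bJ}\pi,\qquad b=\frac{N(1-\alpha)}{2c_0}.
$$
By (5.1), the hypothesis holds with $c_0=K^2/\alpha$. Thus $b\asymp n$ for $n\le N\le2n$.

Some point of $S$ is within $\varepsilon$ of $\theta_0$. By Jensen's inequality,
$$
\frac b2\,\mathbb E_{\pi_{-b}}[J]\le\log\frac{\sum_Se^{-bJ/2}}{\sum_Se^{-bJ}}\le bK\varepsilon^2+\log\sum_{\theta\in S}e^{-b\|\theta-\theta_0\|^2/(2K)}.
$$
Covering balls repeatedly by balls four times smaller shows that, for $j\ge1$, at most $e^{jn\varepsilon^2}$ points of $S$ are within $2^j\varepsilon$ of $\theta_0$. The last sum is therefore at most
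$$
e^{n\varepsilon^2}+\sum_{j\ge1}e^{(j+1)n\varepsilon^2-b4^j\varepsilon^2/(2K)}\le e^{Cn\varepsilon^2}.
$$
Hence $\mathbb E_{\pi_{-b}}[J]\le C\varepsilon_n^2$. Since $\|\theta-\theta_0\|^2\le KJ(\theta)$, this proves the bound.

Taking the mean of this posterior gives $\mathcal M_n\le C\varepsilon_n$. Conversely, let $\varepsilon=\varepsilon_n/(32\sqrt K)$. There is an $\varepsilon$-separated set of log-cardinality at least $n\varepsilon_n^2$, on which the Kullback-Leibler divergences between $n$-samples are at most $n\varepsilon_n^2/16$. Fano's inequality, in the form of Birgé (2005), gives $\mathcal M_n\ge c\varepsilon_n$. ∎

*Proof of Theorem 1(i).* Put
$$
A=33K^4,\qquad c_1=\frac{\kappa^2}{32KA^2},\qquad\beta=\frac{4A^2n}{c_1},\qquad\rho=\frac{\varepsilon_\beta}{2A}.
$$
Since $\beta\varepsilon_\beta^2\ge n\varepsilon_n^2$, we have $\rho\ge c\varepsilon_n$. Choose $C_0\ge6$, depending on $\alpha$ and $K$, such that $n\varepsilon_n^2\ge C_0$ implies $c_1n\rho^2\ge4$.

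*First case: $n\varepsilon_n^2<C_0$.* The set $\Theta$ contains a vector $\theta_1$ of norm $\frac12\min(\varepsilon_n,(Kn)^{-1/2})\ge c\varepsilon_n$. The total variation distance between $P_0^n$ and $P_{\theta_1}^n$ is at most $1/2$. Any randomized estimator of $\Psi$ thus errs by more than $\|\theta_1\|/(3K)$, with probability at least $1/4$, at $0$ or at $\theta_1$.

*Second case: $n\varepsilon_n^2\ge C_0$.* Let $\delta=\gamma\rho/K$. Suppose that, for $N\in\{n,2n\}$ and all $\theta_0\in\Theta$,
$$
\mathbb E_{\theta_0}\pi_{N,\alpha}(|\Psi(\theta)-\Psi(\theta_0)|>\delta)\le1/20 .
$$
Take $\lambda$ from Lemma 4 with $r=K^2\rho$, and put
$$
M=\int P_\theta^{2n}\,\lambda(\mathrm d\theta),\qquad B_0=\{\|\theta\|\le\gamma\rho\},\qquad B_1=\{\rho\le\|\theta\|\le A\rho\}.
$$
Note that $A\rho\le1$. The inequality $|\Psi(\theta)-\Psi(\theta_0)|\le\delta$ implies $\theta\in B_0$ when $\theta_0=0$. It implies $\theta\in B_1$ when $2r\le\|\theta_0\|\le32r$. By (5.3),
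$$
\mathbb P_0(D_n\le0)\ge0.9,\qquad M(D_{2n}\ge0)\ge0.8.\tag{5.4}
$$

Lemma 3 with $R=A\rho$ and $t=\pm\kappa/(16KA^2)$ gives, for $N\le2n$ and either sign,
$$
\mathbb P_0\bigl(\pm(D_N-\mathbb E_0D_N)\ge\kappa n\rho^2\bigr)\le e^{-c_1n\rho^2}.
$$
Together with (5.4), this forces $\mathbb E_0[D_n]\le\kappa n\rho^2$. By Lemma 2 and Jensen's inequality,
$$
\mathbb E_0[D_{2n}]\le\mathbb E_0[D_n]-2\kappa n\rho^2\le-\kappa n\rho^2 .
$$
Therefore $\mathbb P_0(D_{2n}\ge0)\le e^{-c_1n\rho^2}$.

We conclude by the second moment method (Ingster and Suslina, 2003). By Assumption 1 and Lemma 4,
$$
\mathbb E_0\Bigl[\Bigl(\frac{\mathrm dM}{\mathrm dP_0^{2n}}\Bigr)^2\Bigr]\le\iint e^{2n\langle\theta,\theta'\rangle}\lambda(\mathrm d\theta)\lambda(\mathrm d\theta')\le e^{2n^2A^2\rho^2/\beta}=e^{c_1n\rho^2/2}.
$$
The Cauchy-Schwarz inequality gives $M(D_{2n}\ge0)\le e^{-c_1n\rho^2/4}\le e^{-1}$, which contradicts (5.4). ∎

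### 5.3 Proofs for the Gaussian Model

*Proof of Lemma 1.* Put $\beta=\alpha N$ and $\omega=n/N$. Let $W$ be the squared norm of the sample mean, and let
$$
\Phi(z)=\mathbb E[e^{zU_1}],\qquad G=\Phi'/\Phi,\qquad z=\beta\sqrt{vW}.
$$
After integration over $U$, the tempered likelihood of $v$ is $e^{-\beta v/2}\Phi(z)$. The posterior log-density $\ell$ of $v$ therefore satisfies
$$
\ell'(v)=\frac\beta2(q-q_1),\qquad q=G(z)\sqrt{W/v},\qquad q_1=1-\omega\eta(v)\in(0,1],
$$
with $q_1=1$ when $n=0$.

*An equation for $q$.* The function $\Phi$ solves $\Phi''+(k-1)\Phi'/z=\Phi$. Hence
$$
G'=1-G^2-(k-1)G/z .
$$
We have $G'\ge0$, since $G'$ is a variance. We also have $G'\le G/z$. Indeed, the product formula $\Phi(z)=\prod_i(1+z^2/j_i^2)$, over the positive zeros of the Bessel function $J_{k/2-1}$, shows that $G(z)/z$ decreases. Thus $k':=z(1-G^2)/G$ lies in $[k-1,k]$. In terms of $q$, the definition of $k'$ reads
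$$
W=q^2v+k'q/\beta.\tag{5.5}
$$

*An equation for $q_1$.* We claim that
$$
q_1^2v+kq_1/\beta=v+k/N+b(v),\qquad0\le b(v)\le\bar b:=\frac{(1-\alpha)(N-n)k}{\alpha N^2}.\tag{5.6}
$$
For $n=0$, this holds with $b=\bar b$. For $n\ge1$, substituting (4.1) gives
$$
b(v)=\omega(1-\omega)\,\eta\,\Bigl(\frac k{\alpha n}-\eta v\Bigr).
$$
The bounds follow from $0\le\eta\le1-\alpha$ and from $\eta v\le k/(\alpha n)$, which is a consequence of (4.1).

*Concentration of $v$.* Subtracting (5.6) from (5.5), we obtain
$$
\Bigl|(q-q_1)\bigl((q+q_1)v+k'/\beta\bigr)-(v_0-v)\Bigr|\le\xi:=|W-v_0-k/N|+\bar b+1/\beta.
$$
Put $V=v_0+k/\beta$ and $\sigma=\sqrt{V/\beta}$, so that $1/\beta\le\sigma\le V$. Suppose that $\Delta=|v-v_0|\ge\max(2\xi,\sigma)$.

- If $v>v_0$, then $q<q_1\le1$, and $q_1-q\ge\Delta/(4(V+\Delta))$.
- If $v<v_0$, then $q>q_1$. Either $q\ge2$ and $q-q_1\ge1$, or $q<2$ and $q-q_1\ge\Delta/(6V)$.

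In all cases, $\ell'(v)$ has the sign of $v_0-v$, and
$$
|\ell'(v)|\ge\frac{\beta\Delta}{12(V+\Delta)}\ge\frac1{24\sigma}.
$$
On each side of $v_0$, the overshoot beyond distance $\max(2\xi,\sigma)$ is thus stochastically dominated by an exponential variable of mean $24\sigma$. The posterior mean of $|v-v_0|$ is at most $2\xi+25\sigma$.

Finally, $W$ has mean $v_0+k/N$ and variance $4v_0/N+2k/N^2\le4\sigma^2$. Hence $\mathbb E_{\theta_0}[\xi]\le3\sigma+\bar b$, and the risk is at most $31\sigma+2\bar b$. ∎

*Proof of Theorem 2(i).* The posterior factorizes over the blocks. In the block of size $k$, both the truth and the posterior draw have squared norm at most $a_k$. By Lemma 1, the risk is at most
$$
\sum_{k=2,4,8,\dots}\left[31\sqrt{\frac{a_k}{\alpha N}}+\min\Bigl(a_k,\frac{31\sqrt k}{\alpha N}\Bigr)+\min\Bigl(a_k,\frac{2(1-\alpha)(N-n)k}{\alpha N^2}\Bigr)\right].
$$
We conclude with the bound $\sum_k\min(k^{-2s},xk^p)\le C_sx^{2s/(2s+p)}$ over dyadic $k$, for $p=1/2$ and $p=1$. ∎

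*Proof of Theorem 2(ii).* The lower bound $cr_n^*$ is classical and holds for all randomized estimators. It follows from Le Cam's method, applied once to two values of the first coordinate, and once to $0$ against the measure $\lambda$ below with $r=n^{-4s/(4s+1)}$.

Now put
$$
r=(m/n^2)^{2s/(2s+1)},\qquad\rho^2=\kappa r/300,\qquad w=\kappa m\rho^2 .
$$
Note that $mr=n^2r^{(4s+1)/(2s)}$. If $w<2\log10$, then $r\le Cr_n^*$ and there is nothing more to prove. We may thus assume that $e^{-w/2}\le0.1$.

Let $k=\lfloor r^{-1/(2s)}\rfloor$. Under $\lambda$, the first $k$ coordinates are independent and uniform on $\{\pm2\rho/\sqrt k\}$, and the others vanish. Then $\lambda$ is supported by $\Theta\cap\{\|\theta\|=2\rho\}$. Put
$$
N=n+m,\qquad M=\int P_\theta^N\,\lambda(\mathrm d\theta),\qquad B_0=\{\|\theta\|\le\gamma\rho\},\qquad B_1=\{\rho\le\|\theta\|\le3\rho\}.
$$
Suppose that the risk at $0$ with $n$ observations and the $\lambda$-average risk with $N$ observations sum to at most $\gamma^2\rho^2/20$. By Markov's inequality and (5.3),
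$$
\mathbb P_0(D_n\le0)\ge0.9,\qquad M(D_N\ge0)\ge0.9 .
$$
Lemma 2 gives $\mathbb P_0(D_N-D_n>-w)\le e^{-w/2}$. Therefore $\mathbb P_0(D_N\le-w)\ge0.8$.

A sample from $M$ is obtained by adding the same independent $\vartheta\sim\lambda$ to every observation of a sample from $P_0^N$. This adds
$$
\log\int e^{\alpha N\langle\vartheta,\theta\rangle}\mu_j(\mathrm d\theta)
$$
to $F_{j,N}$, where $\mu_j$ is the unshifted posterior conditioned on $B_j$. We condition on the unshifted sample.

For $j=0$, this term is nonnegative with probability at least $1/2$, by Jensen's inequality and the symmetry of $\lambda$.

For $j=1$, the mean of its exponential is at most
$$
\exp\Bigl(\frac{N^2}2\cdot\frac{4\rho^2}k\cdot9\rho^2\Bigr)\le\exp\Bigl(\frac{72n^2\rho^4}k\Bigr)\le e^{w/2},
$$
where we used $n^2r/k\le2m$. This term is thus smaller than $w$ with probability at least $0.9$.

It follows that $M(D_N<0)\ge0.8\times0.4$, a contradiction. We have bounded from below a sum of two risks, with a $\lambda$ that does not depend on the prior. The bound can therefore be averaged over a random prior. ∎

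### 5.4 Proof of Theorem 3

*The lower bound.* For bounded $n$, a two-point argument bounds the risk away from zero, so we may take $n$ large. With a constant $\Lambda\ge1$ to be chosen, put
$$
k=\bigl\lceil\Lambda n^{\frac3{2(2s+1)}}\bigr\rceil,\quad h=\frac{(2k)^{-s}}2,\quad\delta=\frac{\alpha(1-\alpha)h^2}{1440},\quad m=\Bigl\lfloor\frac{\sqrt n}{100}\Bigr\rfloor,\quad w=m\delta .
$$
Then $\delta\asymp n^{-3s/(2s+1)}$, and $w\to\infty$ because $s<1/4$.

Cut $[0,1/2]$ into $k$ equal intervals, and let $\psi_j$ be the tent function of height $1$ on the $j$-th one. For $a\in[-h,h]^k$, the function $f_a=\sum_ja_j\psi_j$ belongs to $\Theta$.

Let $U$ be uniform on $[-1,1]^k$, and let $M$ be the law of the sample when $f=f_{hU}$. We have $Q_2(f_{hU})=0$ and $Q_1(f_{hU})=h^2\sum_jU_j^2/(6k)$. For large $n$, the latter lies in $[h^2/20,h^2/6]$ with probability at least $0.99$. Put
$$
B_0=\{Q_1\le\delta,\ Q_2\le\delta\},\qquad B_1=\{h^2/40\le Q_1\le h^2,\ Q_2\le\delta\},
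$$
and write $D=D_n$. If $\mathcal R_{n,\alpha}(\pi;\Psi)\le\delta/100$, then (5.3) gives
$$
\mathbb P_0(D\le0)\ge0.98,\qquad M(D\ge0)\ge0.96.\tag{5.7}
$$

*Step 1: moving design points.* Draw $n-m$ observations from $P_0$. For $l\in\{1,2\}$, complete them with $m$ observations from $P_0$ conditioned on $Z$ lying in the $l$-th half. Let $D^{(l)}$ be the resulting log-odds.

For one such additional observation, $H^2\ge Q_l(f)/3$. The computations in (5.1) and (5.2) then give
$$
\mathbb E[L_f^\alpha]\le e^{-\alpha(1-\alpha)Q_l(f)/3},\qquad\mathbb E[L_f^{-\alpha}]\le e^{3Q_l(f)}.
$$
Let $\Delta_j^{(l)}$ be the increment of the log-integral over $B_j$ caused by the $l$-th completion, so that
$$
D^{(1)}-D^{(2)}=\Delta_1^{(1)}-\Delta_0^{(1)}-\Delta_1^{(2)}+\Delta_0^{(2)}.
$$
As in Lemma 2, the exponentials of these four signed terms have means at most $e^{-12w}$, $e^{3w}$, $e^{3w}$ and $1$. By Hölder's inequality, $\mathbb E[e^{(D^{(1)}-D^{(2)})/4}]\le e^{-3w/2}$. For large $n$, we thus have $D^{(1)}\le D^{(2)}-w$ with probability at least $0.98$.

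The statistic $D$ is symmetric in the observations. Given the number of design points in the first half, it has the same law under $P_0^n$ and under either completion. Shifting a $\mathrm{Bin}(n-m,1/2)$ variable by at most $m$ changes its law by at most $m/\sqrt{n-m}\le0.02$ in total variation. The law of each $D^{(l)}$ is therefore within $0.02$ of the law of $D$ under $P_0^n$. With (5.7), we obtain
$$
\mathbb P_0(D\le-w)\ge0.92.\tag{5.8}
$$

*Step 2: adding the signal.* We use an interpolation of Lindeberg type, as in Chatterjee (2006). Let $g:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-w]$ and to $1$ on $[0,\infty)$. Since $w\ge1$, we may take $|g'|+|g''|\le C/w$. In this step, $C$ is a numerical constant.

Put $\varphi(a)=\mathbb E_{f_a}[g(D)]$, which is a polynomial in $a$. By (5.7) and (5.8),
$$
\mathbb E[\varphi(hU)]-\varphi(0)\ge0.88.\tag{5.9}
$$
Writing $x=(z,y)$ and $x'=(z',y')$, we have
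$$
\partial_j^2\varphi(a)=n(n-1)\,\mathbb E_{f_a}\iint g\bigl(D(x,x',X_3,\dots,X_n)\bigr)\,y\psi_j(z)\,y'\psi_j(z')\,P_0(\mathrm dx)P_0(\mathrm dx').
$$

Let $D'$ be the log-odds computed from $X_3,\dots,X_n$, and let $\mu_0,\mu_1$ be the corresponding posteriors conditioned on $B_0,B_1$. Put $u=L_f(x)^\alpha-1$ and $u'=L_f(x')^\alpha-1$, so that $|u|\le|f(z)|$ and $|u'|\le|f(z')|$. For $t,t'\in[0,1]$, define
$$
\Gamma(t,t')=g\left(D'+\log\frac{\int(1+tu)(1+t'u')\,\mathrm d\mu_1}{\int(1+tu)(1+t'u')\,\mathrm d\mu_0}\right).
$$
The factor $g(D)$ above equals $\Gamma(1,1)$. Since $y\psi_j(z)$ has mean zero under $P_0$, we may replace it by
$$
\Gamma(1,1)-\Gamma(1,0)-\Gamma(0,1)+\Gamma(0,0)=\int_0^1\!\!\int_0^1\partial_t\partial_{t'}\Gamma\,\mathrm dt\,\mathrm dt'.
$$
Both integrals in the definition of $\Gamma$ lie in $[1/4,9/4]$. Differentiating and using the Cauchy-Schwarz inequality, we get
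$$
|\partial_t\partial_{t'}\Gamma|\le\frac Cw\int\bigl(f(z)^2+f(z')^2\bigr)(\mu_0+\mu_1)(\mathrm df).
$$
The $\psi_j$ have disjoint supports and integrals at most $1/k$, and $Q_1\le h^2$ on $B_0\cup B_1$. Hence, for every $a\in[-h,h]^k$,
$$
\sum_j|\partial_j^2\varphi(a)|\le\frac{Cn^2h^2}{kw}.
$$

Integration by parts in each $U_j$ gives
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E[\varphi(\sqrt t\,hU)]=\frac{h^2}4\sum_j\mathbb E\bigl[(1-U_j^2)\,\partial_j^2\varphi(\sqrt t\,hU)\bigr].
$$
Integrating over $t\in[0,1]$, we obtain
$$
|\mathbb E[\varphi(hU)]-\varphi(0)|\le\frac{Cn^2h^4}{kw}\le\frac{Cn^{3/2}h^2}{\alpha(1-\alpha)k}\le\frac{C}{\alpha(1-\alpha)\Lambda}.
$$
For $\Lambda$ large enough, this contradicts (5.9). Thus $\mathcal R_{n,\alpha}(\pi;\Psi)>\delta/100$.

*The upper bound at $\alpha=1$.* We may assume that $n\ge2$. Cut $[0,1]$ into an even number $J\asymp n^{2/(4s+1)}$ of equal bins. The usual U-statistic
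$$
T_l=\frac J{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}\,\mathbf 1\{Z_i,Z_{i'}\text{ lie in the same bin of half }l\}
$$
estimates $Q_l$ with bias at most $J^{-2s}$ and variance at most $C(1/n+J/n^2)$. After truncation to $[0,1]^2$, the estimator $T=(T_1,T_2)$ has risk at most $r=C_sn^{-4s/(4s+1)}$ on $\Theta$.

Let $\Theta'$ be a finite $n^{-2}$-net of $\Theta$ in the supremum norm. For a prior $\pi$ on $\Theta'$, put
$$
u(f,\pi)=\mathbb E_f\,\mathbb E_{f'\sim\pi_{n,1}}|\Psi(f')-T| .
$$
This is continuous in $\pi$. By Bayes' formula,
$$
\sum_f\pi(f)u(f,\pi)=\sum_f\pi(f)\,\mathbb E_f|\Psi(f)-T|\le r .
$$
Every $\pi$ thus belongs to the closed set $C_f=\{\pi:u(f,\pi)\le r\}$ for some $f$ in its support. By the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), closed subsets of a simplex with this property have a common point $\pi$.

Replacing $f\in\Theta$ by a nearest point of $\Theta'$ changes the law of the sample by at most $1/n$ in total variation. Hence $u(f,\pi)\le r+1/n$ on $\Theta$, and $\mathcal R_{n,1}(\pi;\Psi)\le2r+1/n$. ∎

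### 5.5 Proof of Proposition 1

Fix the data. Let $\mathcal L(\theta)=\prod_{i\le N}L_\theta(X_i)$ and $Z=\int\mathcal L\,\mathrm d\pi$, which is almost surely positive and finite.

By the mapping theorem, the points $(\Gamma_j/\mathcal L(\theta_j),\theta_j)$ form a Poisson process with intensity $Z\,\mathrm dt\otimes\pi_{N,1}(\mathrm d\theta)$. Given their first coordinates, the second coordinates are therefore i.i.d. from $\pi_{N,1}$. The weights of $\tilde\pi_{N,\alpha}$ are proportional to $(\Gamma_j/\mathcal L(\theta_j))^{-\alpha}$. They are summable because $\alpha>1$, and they depend only on the first coordinates. The mean of $\tilde\pi_{N,\alpha}$ is thus $\pi_{N,1}$. ∎

## 6 Discussion

### 6.1 The Case $\alpha=1$

The PAC-Bayes theory of fractional posteriors rests on (5.1). Under $P_0$, the tempered likelihood of any set away from $0$ decays exponentially, however rich the set is. This is why no tests are needed.

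The same inequality causes the loss. By Lemma 2, the odds keep moving towards $0$, and a signal that can be detected but not yet estimated does not stop them. At $\alpha=1$, the constant $\kappa$ vanishes and this forced drift disappears. The degeneration at $\alpha=1$ noted by Khribch and Alquier (2024) and the advantage of the ordinary posterior in Corollary 1 thus have the same origin.

### 6.2 The Effective Sample Size

For the whole parameter, Theorem 1(ii) confirms that tempering costs only a constant. For functionals, the quantity $n\alpha$ is not the whole story. Theorem 2(i) has an additional term, equal to the squared estimation rate at the sample size
$$
\frac{\alpha N^2}{(1-\alpha)(N-n)}.
$$
For fixed $\alpha<1$, Theorem 2(ii) shows that no prior removes this term.

### 6.3 Scope

The lower bounds are minimax statements, and the hard parameters approach the center of $\Theta$ as $n$ grows. They do not assert a slow rate at a fixed nonzero parameter. They concern the posterior distribution of the functional, and do not exclude a data-dependent prior or a later bias correction. In the density and regression examples, the prior must be supported by the bounded class $\mathcal T$.

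We have not determined the sharp dependence on $1-\alpha$ as $\alpha\to1$, nor whether the exponent $3s/(2s+1)$ of Theorem 3 is attained.
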